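\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\prob}{P}
\DeclareMathOperator{\coef}{coef}

\begin{document}

\title{A Short Proof of the Second Moment Criterion for Maximum Satisfiability of Regular Random Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-SAT formula is $p$-satisfiable if some truth assignment satisfies at
least a fraction $1-(1-p)2^{-k}$ of its clauses. For regular random formulas
with $k\ge2$ and $p\in(0,1)$, Rathi, Aurell, Rasmussen, and Skoglund gave the
following criterion. If the central term of the second moment has the largest
growth rate, then an assignment attaining this fraction exists with at least
inverse polynomial probability, and the clause density is at most the
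$p$-satisfiability threshold. Their proof uses saddle point asymptotics in one
and three variables. We prove the criterion by concatenating binary words,
without computing any growth rate. By flipping variables that no clause relies
on, we also show that the same condition gives $p'$-satisfiability with high
probability for some $p'>p$.
\end{abstract}

\section{Regular Formulas and Earlier Work}
Take $n$ boolean variables. Together with their negations they form $2n$
literals. A $k$-SAT formula consists of $m$ clauses, each with $k$ {\it slots}
that hold one literal apiece. A truth assignment satisfies a clause if it makes
one of these literals true. The clause density is $\alpha=m/n$.

In the regular model of Boufkhad, Dubois, Interian, and Selman \cite{BDIS05},
there are $r$ labeled copies of each literal, and they are placed in the slots
by a uniformly random bijection. Thus $km=2rn$ and $\alpha=2r/k$. As in
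\cite{RARS}, a variable may occur more than once in a clause. We fix integers
$k\ge2$ and $r\ge1$ and a number $p\in(0,1)$, and write
\[
c=c(p)\triangleq 1-(1-p)2^{-k},\qquad L\triangleq 2rn+1 .
\]
Let $U_n$ be the largest number of clauses that one assignment satisfies. The
formula is {\it $p$-satisfiable} if $U_n\ge cm$. The threshold $\alpha(p)$ is
the supremum of the densities at which this holds with high probability
(w.h.p.) as $n\to\infty$.

Let $N_n$ count the assignments that satisfy exactly $\ell\triangleq cm$
clauses. We call $n$ {\it admissible} if $m$ and $\ell$ are integers. The moment
formulas of \cite{RARS} tacitly require this, so that $p$ is rational, and we
require it too whenever $N_n$ appears. Irrational $p$ is covered in
Section~\ref{sec:disc}.

For formulas with independent clauses, Achlioptas, Naor, and Peres \cite{ANP07}
bounded the threshold from below by combining the second moment method with the
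concentration of $U_n$ \cite{BFU93}. Frieze \cite{Fri90} had used this
combination for independent sets. Rathi, Aurell, Rasmussen, and Skoglund applied
the second moment method to regular formulas, for $p=1$ in \cite{RARS1} and for
$p<1$ in \cite{RARS}. The case of $p=1$ and large $k$ was taken much further in
\cite{CoP16,CoW16}. We know of no other proof of the result for $p<1$.

That result, \cite[Theorem 3.3]{RARS}, assumes that the central term in the
expansion of $E(N_n^2)$ has the largest growth rate. It concludes that
$\prob(N_n>0)$ is at least inverse polynomial in $n$, and that
$\alpha(p)\ge 2r/k$. Its proof evaluates the moments with Stirling's formula,
Hayman's method, and a three-dimensional saddle point method, and then matches
the two saddle points.

We reprove it as Theorem~\ref{thm:main} without evaluating either moment. We
compare size $n$ with size $tn$, take $t$-th roots, and let $t\to\infty$. This is
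the well-known tensor power trick. The outside facts used are Azuma's inequality
and the log-concavity of a product of log-concave polynomials. Our proof also
supplies two steps that are not argued in \cite{RARS}. One is the passage from
pointwise growth rates to a bound on all terms at a finite size. The other is the
threshold bound at $p$ itself, since the concentration corollary invoked there
reaches only $p'<p$. In the next section we treat the first moment.

\section{First Moment and Upper Bound on Threshold}
The {\it pattern} of an assignment is the word in $\{0,1\}^{km}$ that lists the
truth values of the slots. This description is also used in
\cite[Section 3]{CoW16}. The word has one block of length $k$ per clause, and the
satisfied clauses are the nonzero blocks. Every pattern is {\it balanced},
meaning that it has $rn$ ones. By symmetry among the slots, the pattern of a
fixed assignment is uniform over the balanced words. Hence
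\begin{equation}\label{eq:m1}
E(N_n)=\frac{2^nA_n}{\binom{2rn}{rn}},\qquad
A_n=\binom m\ell\coef\bigl(g(x)^\ell,x^{rn}\bigr).
\end{equation}
Here $A_n$ counts the balanced words with $\ell$ nonzero blocks,
$g(x)\triangleq(1+x)^k-1$ enumerates the nonzero blocks by weight, and
$\coef(q,x^w)$ is the coefficient of $x^w$ in $q$.

One estimate of coefficients will suffice. It is the largest term argument
familiar from the method of types \cite[Chapter 11]{CoT06}.

\begin{lemma}\label{lem:power}
Let $q(x)=\sum_v q_vx^v$ be a power of $1+x$ or of $g(x)$, with degree $d$. If
$q_w>0$, then for all integers $t\ge1$,
\[
q_w^t\le\coef\bigl(q^t,x^{tw}\bigr)\le\bigl((d+1)q_w\bigr)^t .
\]
In particular, for $0\le b\le a$,
\begin{equation}\label{eq:binom}
\binom ab^t\le\binom{ta}{tb}\le(a+1)^t\binom ab^t .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The lower bound is one term in the expansion of $q^t$. For the upper bound,
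consider polynomials whose nonzero coefficients are positive, consecutive, and
log-concave, i.e., $q_v^2\ge q_{v-1}q_{v+1}$. This class is closed under
products \cite[Proposition 2]{Sta89}. It contains $1+x$ and $g$, hence $q$. So
the ratios $q_{v-1}/q_v$ are nondecreasing, and we can choose $x>0$ between
$q_{w-1}/q_w$ and $q_w/q_{w+1}$, where the latter may be infinite. Then $q_wx^w$
is a largest term of $q(x)$, which gives
\begin{equation}\label{eq:largest}
q(x)\le(d+1)q_wx^w .
\end{equation}
Now use $\coef(q^t,x^{tw})\le q(x)^t/x^{tw}$.
\end{IEEEproof}

Since $\ell\le rn\le k\ell$, we have $A_n>0$. Apply the upper bound of the lemma
to the two factors of $A_n$, and the lower bound to the denominator in
(\ref{eq:m1}). This gives
\begin{equation}\label{eq:m1power}
E(N_{tn})\le\bigl(L^2E(N_n)\bigr)^t .
\end{equation}

Patterns also yield the upper bound of \cite[Lemma 2.4]{RARS} at once. We
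record it, although the lower bound does not use it.

\begin{lemma}[Upper bound]\label{lem:upper}
Let $\psi=p+(1-p)\ln(1-p)$. If $\alpha>2^k\ln(2)/\psi$, then w.h.p.\ the
formula is not $p$-satisfiable.
\end{lemma}
\begin{IEEEproof}
A uniform word in $\{0,1\}^{km}$ is balanced with probability at least $1/L$.
Its number of zero blocks is binomial with mean $2^{-k}m$. By the Chernoff
bound, this number is at most $(1-p)2^{-k}m$ with probability at most
$\exp(-2^{-k}m\psi)$. Therefore
$\prob(U_n\ge cm)\le 2^nL\exp(-2^{-k}m\psi)\to0$.
\end{IEEEproof}

In the next section we compare the second moment with (\ref{eq:m1power}).

\section{Second Moment and Lower Bound on Threshold}
Let $S_n(i,j)$ be the expected number of ordered pairs of assignments that agree
on $i$ variables, satisfy exactly $\ell$ clauses each, and satisfy exactly $j$
clauses in common. These are the summands in \cite[Lemma 3.1]{RARS}, and
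\[
E(N_n^2)=\sum_{i=0}^n\sum_{j=2\ell-m}^{\ell}S_n(i,j).
\]
If two fixed assignments agree on $i$ variables, their patterns form a uniform
pair of balanced words with $ri$ common ones. Let $B_n(i,j)$ count those pairs in
which each word has $\ell$ nonzero blocks and $j$ blocks are nonzero in both.
Then
\begin{equation}\label{eq:m2}
S_n(i,j)=2^n\binom ni\frac{B_n(i,j)}{\binom{2rn}{rn}\binom{rn}{ri}^2}.
\end{equation}

For rational $(\eta,\gamma)$ in $R\triangleq[0,1]\times[2c-1,c]$, define the
growth rate
\[
s(\eta,\gamma)\triangleq\limsup_{n\to\infty}\frac{\ln S_n(\eta n,\gamma\alpha n)}{n}.
\]
Here $\ln0=-\infty$, and $n$ runs through $1!,2!,3!,\dots$, so that all arguments
are eventually integers. This equals the limit used in \cite{RARS} whenever that
limit exists. The {\it dominance condition} is
\begin{equation}\label{eq:dom}
s(\eta,\gamma)\le s(\tfrac12,c^2)\quad\text{for all rational }(\eta,\gamma)\in R .
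\end{equation}
It is assumed in \cite{RARS} with strict inequality away from the center. We do
not need strictness. The next lemma ties both sides of (\ref{eq:dom}) to a finite
size.

\begin{lemma}\label{lem:key}
For every admissible $n$ and every term $S_n(i,j)$,
\begin{align}
S_n(i,j)&\le L^3e^{n\,s(i/n,\,j/m)},\label{eq:term}\\
e^{n\,s(1/2,\,c^2)}&\le L^4E(N_n)^2.\label{eq:center}
\end{align}
\end{lemma}
\begin{IEEEproof}
Keep $n$ and $L$ fixed, and let $tn$ run through the factorials. Concatenation
maps $t$-tuples of pairs counted by $B_n(i,j)$ injectively to pairs counted by
$B_{tn}(ti,tj)$. Thus $B_{tn}(ti,tj)\ge B_n(i,j)^t$. In (\ref{eq:m2}), apply the
lower bound of (\ref{eq:binom}) to $\binom ni$, and the upper bound to the three
binomial coefficients in the denominator. We get
\begin{equation}\label{eq:m2power}
S_{tn}(ti,tj)\ge\bigl(S_n(i,j)/L^3\bigr)^t .
\end{equation}
Taking $t$-th roots and letting $t\to\infty$ proves (\ref{eq:term}).

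For the central term put $\nu=tn$, which is eventually even. For every $j$ we
have $B_\nu(\nu/2,j)\le A_\nu^2$. Also $\binom{\nu}{\nu/2}\le2^\nu$ and
\[
\binom{2r\nu}{r\nu}=\sum_{a=0}^{r\nu}\binom{r\nu}{a}^2
\le(r\nu+1)\binom{r\nu}{r\nu/2}^2 .
\]
Insert these bounds in (\ref{eq:m2}), and then use (\ref{eq:m1}) and
(\ref{eq:m1power}):
\begin{align*}
S_\nu(\nu/2,j)&\le(r\nu+1)E(N_\nu)^2\\
&\le(rtn+1)\bigl(L^2E(N_n)\bigr)^{2t}.
\end{align*}
With $j=c^2\alpha\nu$, taking $t$-th roots and letting $t\to\infty$ proves
(\ref{eq:center}).
\end{IEEEproof}

This is all that the bound on $\prob(N_n>0)$ requires. The threshold bound uses
two more lemmas. The first is the standard concentration estimate
(cf.\ \cite{BFU93}).

\begin{lemma}\label{lem:conc}
For $u>0$,
\[
\prob\bigl(|U_n-E(U_n)|\ge u\bigr)\le2e^{-u^2/(2km)}.
\]
\end{lemma}
\begin{IEEEproof}
When the contents of two slots are exchanged, each assignment gains at most one
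clause and loses at most one. So $U_n$ changes by at most $1$. Reveal the slots
one at a time. For any two possible contents of the next slot, the completions
are matched bijectively by one exchange. The conditional expectations of $U_n$
thus form a martingale with $km$ increments, each at most $1$ in absolute value.
The claim is Azuma's inequality \cite{Azu67} for such a martingale.
\end{IEEEproof}

The second lemma improves an assignment by more than the error in
Lemma~\ref{lem:conc}. Gerencs\'er and Harangi \cite{GeH25} likewise follow a
second moment argument with a local improvement, for independent sets in random
regular graphs. Flips that preserve all satisfied clauses were used for upper
bounds in \cite{KKKS98}. Define
\[
\theta_n\triangleq\binom{rn-\ell}{r}\Big/\binom{rn}{r},\qquad
\theta\triangleq\Bigl(1-\frac{2c}{k}\Bigr)^r .
\]
Then $\theta_n\to\theta$, and $\theta>0$ because $c<1$ and $k\ge2$.

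\begin{lemma}\label{lem:flip}
For $0<\lambda<\theta_n$, the event $F=\{U_n\ge\ell+\lambda(m-\ell)\}$ satisfies
\[
\prob(F)\ge(\theta_n-\lambda)^2\,\frac{E(N_n)^2}{E(N_n^2)} .
\]
\end{lemma}
\begin{IEEEproof}
Fix an assignment and condition on its pattern being a given word with $\ell$
nonzero blocks. The true copies are then placed uniformly in the $rn$ true slots.
Independently, the false copies are placed uniformly in the false slots.

Mark the first true slot of each satisfied clause. Call a variable {\it free} if
none of the $r$ copies of its true literal is in a marked slot. Each variable is
free with probability $\theta_n$, independently of where the false copies lie.
Flip all free variables at once. The marked slots stay true, so no clause is
lost. A violated clause is gained if the variable in its first slot is free.

The fraction of violated clauses gained is thus at most $1$ and has mean at least
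$\theta_n$. So it reaches $\lambda$, and $F$ occurs, with conditional probability
at least $\theta_n-\lambda$. Summing over patterns and assignments, and applying
the Cauchy--Schwarz inequality, we obtain
\[
(\theta_n-\lambda)E(N_n)\le E(N_n\mathbf 1_F)\le\sqrt{E(N_n^2)\prob(F)},
\]
as required.
\end{IEEEproof}

We can now prove the criterion.

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $r\ge1$, let $p\in(0,1)$ be rational, and assume the dominance
condition (\ref{eq:dom}).
\begin{enumerate}
\item[(i)] For every admissible $n$,
\[
\prob(N_n>0)\ge(2rn+1)^{-9}.
\]
\item[(ii)] For every $p'<p+(1-p)\theta$, and in particular for $p'=p$, the
formula is $p'$-satisfiable w.h.p.
\end{enumerate}
Consequently, if $r^*(p)$ is the largest literal degree with a dominant central
term, then $\alpha(p)\ge2r^*(p)/k$.
\end{theorem}
\begin{IEEEproof}
By (\ref{eq:term}), (\ref{eq:dom}), and (\ref{eq:center}), every term satisfies
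\begin{equation}\label{eq:chain}
S_n(i,j)\le L^3e^{n\,s(1/2,\,c^2)}\le L^7E(N_n)^2 .
\end{equation}
There are at most $L^2$ terms. Hence
\begin{equation}\label{eq:ratio}
\prob(N_n>0)\ge\frac{E(N_n)^2}{E(N_n^2)}\ge L^{-9},
\end{equation}
which is (i).

Fix $\lambda\in(0,\theta)$. By (\ref{eq:ratio}), the event $F$ of
Lemma~\ref{lem:flip} has probability at least $e^{-o(n)}$. So
Lemma~\ref{lem:conc} forces
\begin{equation}\label{eq:mean}
E(U_n)\ge\bigl(c+\lambda(1-c)\bigr)m-o(n)
\end{equation}
along admissible $n$. Any other size exceeds an admissible one by $O(1)$. To
reach it, add the new copies one at a time, each in a new slot, and exchange each
with the content of a uniformly chosen slot, possibly its own. The bijection
stays uniform and $U_n$ changes by $O(1)$. Thus (\ref{eq:mean}) holds at all
sizes. Since $c+\lambda(1-c)=c\bigl(p+\lambda(1-p)\bigr)$, a second use of
Lemma~\ref{lem:conc} proves (ii) for $p'<p+\lambda(1-p)$. Finally, $\lambda$ can
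be taken arbitrarily close to $\theta$.
\end{IEEEproof}

In the next section we discuss other forms of the hypothesis.

\section{The Dominance Condition and Discussion}\label{sec:disc}
In \cite{RARS} the points away from the center are described by the words
``$\eta\ne\frac12$, and $\gamma\ne c(p)^2$''. Theorem~\ref{thm:main} remains true
if this is read literally, so that nothing is assumed on either of these lines.
To see this, extend the concatenation in Lemma~\ref{lem:key} by one more pair
$(w,w)$, where $w$ is counted by $A_n$. The numerator in (\ref{eq:m2}) does not
decrease, and the denominator grows by a factor polynomial in $t$. So
(\ref{eq:m2power}) gives
\[
S_{(t+1)n}(ti+n,tj+\ell)\ge t^{-O(1)}\bigl(S_n(i,j)/L^3\bigr)^t .
\]
For large $t$, the term on the left lies on neither line. By (\ref{eq:term}) it
is therefore at most $t^{O(1)}e^{(t+1)n\,s(1/2,c^2)}$. Taking $t$-th roots
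recovers the first inequality in (\ref{eq:chain}), which was our only use of
dominance.

In computations, dominance is tested on an explicit exponent, which also makes
sense for irrational $p$. Let $H$ denote entropy in natural logarithms, let
$h(x)=H(x,1-x)$, and put
\[
f=(1+x_1+x_2+x_3)^k-(1+x_1)^k-(1+x_3)^k+1 .
\]
This polynomial enumerates the pairs of nonzero blocks, with $x_1,x_2,x_3$
marking the positions that carry $10,11,01$. Define
\begin{multline*}
\sigma_c(\eta,\gamma)\triangleq(1-2r)\bigl(\ln2+h(\eta)\bigr)\\
+\alpha H(\gamma,c-\gamma,c-\gamma,1-2c+\gamma)\\
+\inf_{x_1,x_2,x_3>0}\ln
\frac{f^{\alpha\gamma}\,\bigl(g(x_1)g(x_3)\bigr)^{\alpha(c-\gamma)}}
{(x_1x_3)^{r(1-\eta)}\,x_2^{r\eta}} .
\end{multline*}
The last logarithm is convex in $(\ln x_1,\ln x_2,\ln x_3)$, so any positive
saddle point attains the infimum. Hence $\sigma_c$ is the function evaluated in
\cite[Eq.\ (22)]{RARS}. This form of the criterion needs no saddle point
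asymptotics either.

\begin{corollary}\label{cor:explicit}
Let $k\ge2$ and $r\ge1$, and let $p\in(0,1)$ be real. If $\sigma_c$ attains its
maximum over $R$ at $(\frac12,c^2)$, then conclusion (ii) of
Theorem~\ref{thm:main} holds, and so $\alpha(p)\ge2r/k$. If $p$ is rational, then
(i) holds as well.
\end{corollary}
\begin{IEEEproof}
Define $N_n$ with $\ell=\lceil cm\rceil$, and put $c_n=\ell/m$. Choosing the
nonzero blocks first shows that $B_n(i,j)$ equals
$\binom m\ell\binom\ell j\binom{m-\ell}{\ell-j}$ times
\[
\coef\bigl(f^j(g(x_1)g(x_3))^{\ell-j},\,(x_1x_3)^{r(n-i)}x_2^{ri}\bigr).
\]
At any positive point, this coefficient is at most the polynomial divided by the
monomial. Also $e^{ah(b/a)}/(a+1)\le\binom ab\le e^{ah(b/a)}$. Using these facts
and (\ref{eq:largest}) in (\ref{eq:m2}) and (\ref{eq:m1}), we get
\[
S_n(i,j)\le L^3e^{n\sigma_{c_n}(i/n,j/m)},\quad
E(N_n)\ge L^{-2}e^{n\varphi(c_n)},
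\]
where
\[
\varphi(c)\triangleq(1-2r)\ln2+\alpha h(c)+\inf_{x>0}\ln\frac{g(x)^{\alpha c}}{x^r}.
\]
Since $f(x,x^2,x)=g(x)^2$, we have $\sigma_c(\frac12,c^2)\le2\varphi(c)$. For
admissible $n$ we have $c_n=c$, and (\ref{eq:ratio}) follows.

In general $c_n\to c$. As an infimum of continuous functions, $\sigma$ is upper
semicontinuous in $(c,\eta,\gamma)$. By compactness,
$\max\sigma_{c_n}\le2\varphi(c)+o(1)$. The function $\varphi$ is concave, and it
is finite on $(\frac12,1)$ because $g(x)\ge\max(x,x^k)$. So it is continuous at
$c$, and $E(N_n^2)\le e^{o(n)}E(N_n)^2$. The proof of Lemma~\ref{lem:flip}
applies unchanged to the present $\ell$ for large $n$. Thus (\ref{eq:mean}) and
(ii) follow as before.
\end{IEEEproof}

As in \cite{RARS}, dominance remains a hypothesis to be checked for given $k$,
$r$, and $p$. We have not repeated the numerical checks reported there. Nor have
we optimized the exponent $9$. The calculation in \cite{RARS} displays a bound of
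order $1/n$, while the theorem there asserts only some inverse power of $n$.

\end{document}
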